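# Bounding the Multilinear Form of a Convex Quartic Via Symmetrization

Claude

*Autonomous unpublished manuscript*

***Abstract*—In this paper, we give a simpler proof of the inequality behind the radar code design method of Aubry, De Maio, Jiang, and Zhang. It states that, if a real-valued homogeneous quartic is convex, its symmetric multilinear form at four vectors cannot exceed the largest value of the quartic at those vectors. The idea is to restrict the quartic to real combinations of the four vectors and average over permutations and even sign changes. Three coefficients survive, and convexity along one explicit line compares the two that matter. The tensor criterion for convexity and both intermediate inequalities of the earlier proof are not needed.**

***Index Terms*—Convex quartic form, conjugate-super-symmetric tensor, multilinear relaxation, symmetrization, radar code design.**

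## I. Introduction

In radar code design, the interference power after matched filtering is a quartic function of the transmitted code. Aubry, De Maio, Jiang, and Zhang [1] recast its minimization over phase-only codes as the maximization of a convex quartic. They then pass to the associated multilinear form, improve its four arguments one at a time, and return the best of the four. Their central result [1, Theorem 3.2] ensures that this last step does not lower the objective.

The real version of that result is attributed in [1] to Chen [2]. It was also proved by Nguyen, Gautier, and Hein [3, Lemma 3.3] for hypergraph matching, and its argument reappears in the recent work [4, Theorem 1]. The proofs in [1], [3], and [4] follow the same route, which is the simplest earlier one known to us. They translate convexity into the nonnegativity of a biquadratic form, derive a two-vector inequality and a four-vector inequality, and combine them. Related classes of higher order tensors are studied in [5], and two-vector inequalities for convex forms of any even degree in [6].

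In this work, we prove the full theorem by applying convexity once, to a polynomial in one real variable. The tools are classical. Sign averaging underlies the polarization formula, and group averaging is standard in polynomial optimization [7]. Our group is the reflection group $D_4$, whose nonnegative invariant quartics are described in [8]. The restriction of a convex form to the span of the given vectors, which turns the claim into a comparison of coefficients, is used for two vectors by El Khadir [6]. What we add is the observation that, after averaging, a single line yields the four-vector inequality. The proof invokes none of the cited results.

Section II states the problem, and Section III presents the theorem and its consequence for code design. Section IV compares the two proofs, and Section V concludes. The proofs are in the Appendix.

### A. Notation

Vectors are set in boldface and tensors in calligraphic letters. For $\boldsymbol{s}\in\mathbb{C}^N$, we write $\bar{\boldsymbol{s}}$ for the conjugate, $\boldsymbol{s}^\dagger$ for the conjugate transpose, and $\hat{\boldsymbol{s}}\in\mathbb{C}^{2N}$ for $\boldsymbol{s}$ stacked above $\bar{\boldsymbol{s}}$. For $i\in\{1,\dots,2N\}$, the index $i'$ is the element of that set with $|i-i'|=N$. Convexity on $\mathbb{C}^N$ refers to its structure as a real vector space.

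## II. Tensor Model & Problem Formulation

### A. Tensor Model

Following [1], a *complex quartic function* $g$ on $\mathbb{C}^N$ is a real-valued linear combination of the monomials $\bar s(i)s(m)\bar s(k)s(\ell)$. A fourth order complex tensor $\mathcal{G}$ of dimension $2N$ is *conjugate-super-symmetric* if its entries are invariant under permutations of the indices and $\overline{\mathcal{G}_{imk\ell}}=\mathcal{G}_{i'm'k'\ell'}$. It defines the form

$$
F(\boldsymbol{s}^1,\boldsymbol{s}^2,\boldsymbol{s}^3,\boldsymbol{s}^4)
=\mathcal{G}(\hat{\boldsymbol{s}}^1,\hat{\boldsymbol{s}}^2,\hat{\boldsymbol{s}}^3,\hat{\boldsymbol{s}}^4)
=\sum_{i,m,k,\ell}\mathcal{G}_{imk\ell}\,\hat s^1(i)\hat s^2(m)\hat s^3(k)\hat s^4(\ell), \tag{1}
$$

and it is *associated with* $g$ when $g(\boldsymbol{s})=F(\boldsymbol{s},\boldsymbol{s},\boldsymbol{s},\boldsymbol{s})$ for all $\boldsymbol{s}$.

The form $F$ is symmetric and is linear over $\mathbb{R}$ in each argument. It is also real-valued, because conjugating (1) replaces every index by its primed partner and so only reorders the sum. We use no other property of $\mathcal{G}$.

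### B. Problem Formulation

Let $\Omega\subset\mathbb{C}^N$ be nonempty and compact. Consider a quartic problem and its multilinear relaxation:

$$
\mathrm{P}\ \begin{cases}\max & g(\boldsymbol{s})\\ \text{s.t.} & \boldsymbol{s}\in\Omega,\end{cases}
\qquad
\mathrm{R}\ \begin{cases}\max & F(\boldsymbol{s}^1,\boldsymbol{s}^2,\boldsymbol{s}^3,\boldsymbol{s}^4)\\ \text{s.t.} & \boldsymbol{s}^1,\boldsymbol{s}^2,\boldsymbol{s}^3,\boldsymbol{s}^4\in\Omega.\end{cases}
$$

In [1], $\Omega$ consists of the unimodular codes with continuous or quantized phases, and $g(\boldsymbol{s})=\lambda(\boldsymbol{s}^\dagger\boldsymbol{s})^2-f(\boldsymbol{s})$. Here $f$ is the interference power, and $\lambda$ is large enough to make $g$ convex. The question is whether every feasible point of R contains a block whose value in P is at least as large.

## III. Tightness of the Relaxation

The following theorem answers the question for convex $g$. Its last sentence contains [1, Theorem 3.2].

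**Theorem 3.1:** Let $V$ be a real vector space and $F:V^4\to\mathbb{R}$ a symmetric multilinear form. If $g(\boldsymbol{s})=F(\boldsymbol{s},\boldsymbol{s},\boldsymbol{s},\boldsymbol{s})$ is convex, then for all $\boldsymbol{s}^1,\dots,\boldsymbol{s}^4\in V$,

$$
F(\boldsymbol{s}^1,\boldsymbol{s}^2,\boldsymbol{s}^3,\boldsymbol{s}^4)\le\frac14\sum_{i=1}^4 g(\boldsymbol{s}^i)\le\max_{1\le i\le4}g(\boldsymbol{s}^i). \tag{2}
$$

In particular, (2) holds on $\mathbb{C}^N$ for the form (1) whenever $\mathcal{G}$ is the conjugate-super-symmetric tensor associated with a convex complex quartic function $g$.

*Proof:* Given in Appendix A. ∎

The bound by the mean is not new, since it is also the last display of [1, Appendix C]. It shows that any block of an optimal solution of R can serve as the code.

**Corollary 3.2:** If the complex quartic function $g$ is convex and $\Omega$ is nonempty and compact, then P and R have the same optimal value. Moreover, every block of an optimal solution of R is optimal for P.

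*Proof:* Given in Appendix B. ∎

## IV. Comparative Assessment

Put $Q(\boldsymbol{y},\boldsymbol{z})=F(\boldsymbol{y},\boldsymbol{y},\boldsymbol{z},\boldsymbol{z})$. The proofs in [1], [3], and [4] first compute the Hessian of $g$ to obtain $Q\ge0$. They then expand $Q$ at sums and differences of the given vectors to obtain

$$
2Q(\boldsymbol{s}^i,\boldsymbol{s}^k)\le g(\boldsymbol{s}^i)+g(\boldsymbol{s}^k), \tag{3}
$$

$$
4F(\boldsymbol{s}^1,\boldsymbol{s}^2,\boldsymbol{s}^3,\boldsymbol{s}^4)\le\sum_{i=1,2}\ \sum_{k=3,4}Q(\boldsymbol{s}^i,\boldsymbol{s}^k). \tag{4}
$$

Finally, they bound each term on the right of (4) by (3). That argument is already short, and our saving lies in the intermediate statements that disappear, as Table I shows.

**TABLE I. Ingredients of the two proofs**

| | [1], [3], [4] | Appendix A |
|---|---|---|
| Preparation | Tensor criterion $Q\ge0$ | Averaging of monomials |
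| Use of convexity | $Q\ge0$ at six pairs of vectors | One univariate polynomial |
| Computation | Two multilinear identities | One scalar substitution |
| Intermediate inequalities | (3) and (4) | None |

*Remark 1:* The line used in Appendix A can be found as follows. The averaged quartic (5) has three parameters. The theorem compares $\alpha$ with $\gamma$, so $\beta$ has to be eliminated. Along $(1+c\tau,\,1-c\tau,\,\tau,\,-\tau)$, the coefficient of $\tau^2$ in (5) is

$$
c^2(12\alpha-2\beta)+(4\beta-24\gamma),
$$

and $\beta$ cancels exactly when $c^2=2$. Up to positive factors, the two brackets are the slacks in (3) and (4), averaged over relabelings of the vectors. Both proofs therefore rest on the same second order information, but ours never has to identify $\beta$ or to bound it.

## V. Conclusion

We proved the multilinear bound of [1] for all convex real or complex quartic forms by one averaging and one substitution. Convex forms of degree six are a natural next case for this approach. No extension to all even degrees is possible, since the analogous bound fails for real convex forms of degree eight [6, Theorem 3.4].

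## Appendix

### A. Proof of Theorem 3.1

*Proof:* The function $q(\boldsymbol{t})=g(t_1\boldsymbol{s}^1+\dots+t_4\boldsymbol{s}^4)$ is a convex quartic form on $\mathbb{R}^4$. Its coefficient of $t_i^4$ is $g(\boldsymbol{s}^i)$, and its coefficient of $t_1t_2t_3t_4$ is $24F(\boldsymbol{s}^1,\boldsymbol{s}^2,\boldsymbol{s}^3,\boldsymbol{s}^4)$.

Average $q$ over all sign changes of an even number of variables, and then over all permutations of the variables. The result $p$ is convex, being an average of convex functions. A monomial with both an odd exponent and an even exponent (possibly zero) changes sign when those two variables are negated, so it averages to zero. The other monomials are $t_i^4$, $t_i^2t_k^2$, and $t_1t_2t_3t_4$, and the sign changes leave them fixed. Hence

$$
p(\boldsymbol{t})=\alpha\sum_i t_i^4+\beta\sum_{i<k}t_i^2t_k^2+24\gamma\,t_1t_2t_3t_4, \tag{5}
$$

where $\alpha=\frac14\sum_i g(\boldsymbol{s}^i)$, $\gamma=F(\boldsymbol{s}^1,\boldsymbol{s}^2,\boldsymbol{s}^3,\boldsymbol{s}^4)$, and $\beta$ is some real number.

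On the line $\boldsymbol{t}(\tau)=(1+\sqrt2\,\tau,\ 1-\sqrt2\,\tau,\ \tau,\ -\tau)$ we have

$$
\begin{aligned}
\sum_i t_i^4&=2+24\tau^2+10\tau^4,\\
\sum_{i<k}t_i^2t_k^2&=(1-2\tau^2)^2+(2+4\tau^2)(2\tau^2)+\tau^4=1+13\tau^4,\\
t_1t_2t_3t_4&=-\tau^2+2\tau^4.
\end{aligned}
$$

The convex polynomial $p(\boldsymbol{t}(\tau))$ thus has second derivative $48(\alpha-\gamma)$ at $\tau=0$. Therefore $\gamma\le\alpha\le\max_i g(\boldsymbol{s}^i)$. ∎

### B. Proof of Corollary 3.2

*Proof:* Both maxima are attained, by compactness. Let $v$ be the optimal value of P, and let $(\boldsymbol{s}^1,\dots,\boldsymbol{s}^4)$ solve R. Four copies of a solution of P are feasible for R, so (2) gives

$$
v\le F(\boldsymbol{s}^1,\boldsymbol{s}^2,\boldsymbol{s}^3,\boldsymbol{s}^4)\le\frac14\sum_{i=1}^4g(\boldsymbol{s}^i)\le v.
$$

Equality holds throughout. Since each $g(\boldsymbol{s}^i)$ is at most $v$, each equals $v$. ∎

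## References

[1] A. Aubry, A. De Maio, B. Jiang, and S. Zhang, "Ambiguity function shaping for cognitive radar via complex quartic optimization," *IEEE Trans. Signal Process.*, vol. 61, 2013, doi: 10.1109/TSP.2013.2273885.

[2] B. Chen, "Optimization with block variables: Theory and applications," Ph.D. dissertation, The Chinese University of Hong Kong, 2012. Cited through [1]; its proof is not part of the comparison in Section IV.

[3] Q. Nguyen, A. Gautier, and M. Hein, "A flexible tensor block coordinate ascent scheme for hypergraph matching," in *Proc. IEEE CVPR*, 2015, arXiv:1504.07907.

[4] H. Chen, Y. Chen, C. Wang, and Q. Fan, "Tensor based proximal alternating minimization method for a kind of inhomogeneous quartic optimization problem," arXiv:2512.24872.

[5] B. Chen, S. He, Z. Li, and S. Zhang, "On new classes of nonnegative symmetric tensors," *SIAM J. Optim.*, vol. 27, no. 1, pp. 292–318, 2017. Cited from its abstract; its proofs are not part of the comparison in Section IV.

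[6] B. El Khadir, "On sum of squares representation of convex forms and generalized Cauchy-Schwarz inequalities," arXiv:1909.07546.

[7] K. Gatermann and P. A. Parrilo, "Symmetry groups, semidefinite programs, and sums of squares," *J. Pure Appl. Algebra*, vol. 192, pp. 95–128, 2004.

[8] S. Debus and C. Riener, "Reflection groups and cones of sums of squares," arXiv:2011.09997.
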